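\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecf}{\operatorname{vec}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cL}{\mathcal{L}}

\title{Joint Singular Value Distribution of Two Complex Gaussian Matrices with Kronecker Cross-Correlation and Its Hard-Edge Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mb H=(h_{ij})$ and $\mb G=(g_{ij})$ be jointly circular complex Gaussian $m\times n$ matrices, $m\le n$, each with i.i.d.\ standard entries. Suppose that $\E[h_{ij}g_{pq}^\star]=\rho A_{ip}B_{jq}$, where $0<|\rho|<1$ and $\mb A,\mb B$ are arbitrary matrices of spectral norm one. When $\mb A$ and $\mb B$ are identities, Wang and Abdi expressed the joint probability density function (PDF) of the singular values through one Bessel determinant. We find the exact joint PDF for all $\mb A$ and $\mb B$. It is an explicit Laguerre series, and it is a contour integral of one determinant if the non-unit singular values of each of $\mb A,\mb B$ are positive and distinct. We also construct a single determinantal PDF which gives the joint probability of any event for the singular values of $\mb H$ and any event for those of $\mb G$ to within $18/m+18/n$, uniformly in $\rho,\mb A,\mb B$. The order $1/m$ is optimal, and models with a scalar correlation coefficient do not achieve a uniformly vanishing error. For fixed $n-m$ we determine all joint limit laws of the smallest singular values, and give a necessary and sufficient condition for their asymptotic independence.
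\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{KRONECKER CROSS-CORRELATION}{JOINT SINGULAR VALUE DISTRIBUTION}

\section{Introduction}
The singular values of two correlated Gaussian matrices describe a multiple-input multiple-output (MIMO) channel at two instants \cite{WA,LM}, and a Dirac operator at two imaginary chemical potentials \cite{ADOS}. Wang and Abdi \cite[Theorem 3.3]{WA} found their joint PDF when all pairs of corresponding entries have the same correlation coefficient. The same law, or its transition density, appears in \cite{KO,TW,SG,ADOS}. Its correlation functions are determinants, and their limit at the origin, the hard edge, is given by the extended Bessel kernel \cite{TW,ADOS}.

These results depend on a unitary invariance that is lost when different rows or columns have different coefficients. Determinantal formulas survive when whole columns are added or deleted \cite{FF}. A coupling matrix is allowed in \cite{Liu,ACLS}, where the main object is the product of the two matrices. Character expansions were applied to one doubly correlated matrix in \cite{SM}. For correlated Hermitian Wigner-type matrices, an optimal condition for asymptotic independence in the bulk is given in \cite{Kol}. We know of no earlier formula for the two sets of singular values under general row and column correlation.

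We treat every cross-correlation of Kronecker form. Theorem \ref{th:exact} gives the exact joint PDF and contains the theorem of Wang and Abdi. In general this PDF is not a single determinant, but Theorem \ref{th:det} shows that an explicit single determinant approximates it on product events with error $O(1/m)$. The bound is uniform, so it applies to almost perfectly correlated matrices and on every spectral scale. It leads to a family of hard-edge limits with infinitely many parameters, in which the extended Bessel kernels form a one-parameter subfamily. The main tool is a product approximation of normalized Schur polynomials. Such approximations are known when a fixed number of variables differ from one \cite{VK,BO,GP}. Ours is uniform in the partition and lets all the variables range over $[0,1]$.

Section \ref{sec:problem} sets up the model. Sections \ref{sec:joint} and \ref{sec:marg} derive the joint PDF and the joint marginal PDF. Section \ref{sec:det} proves the approximation and its optimality, and section \ref{sec:hard} treats the hard edge. Section \ref{sec:mimo} gives consequences for MIMO channels.

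{\it Notation}: ${}^\dag$ is the conjugate transpose, ${}^\star$ the complex conjugate, $\jmath=\sqrt{-1}$, and $\|\cdot\|$ the spectral norm. We put $\triangle(\mb x)=\prod_{k>l}(x_k-x_l)$, and a bar denotes the average of the entries of a vector. For a partition $\lambda$ of size $|\lambda|$ with at most $d$ parts, $S_\lambda$ is the Schur polynomial in $d$ variables, and
\[
\phi_\lambda(\mb u)=\frac{S_\lambda(u_1,\dots,u_d)}{S_\lambda(1^d)},\qquad
\gamma_\lambda(z)=\prod_{i:\,\lambda_i>0}\frac{z-i}{z-i+\lambda_i}.
\]
A matrix argument stands for its eigenvalues. Note that $|\gamma_\lambda(z)|\le1$ if $\Re z>d$. In \cite{BO}, $\gamma_\lambda(z)$ is written $H^*(-z;\lambda)$. We use Schur--Weyl duality and the Cauchy decomposition as in \cite{GW}. In particular, if $\Pi_\lambda$ is the $\lambda$-isotypic projection on $(\mathbb C^d)^{\otimes k}$, $k=|\lambda|$, then
\begin{equation}\label{eq:SW}
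\phi_\lambda(\mb X)=\tr(\Pi_\lambda\mb X^{\otimes k})/\tr\Pi_\lambda .
\end{equation}

\section{Problem Description}\label{sec:problem}
Let $\mb h=\vecf(\mb H)$ and $\mb g=\vecf(\mb G)$ be jointly circular complex Gaussian vectors with mean zero and
\begin{equation}\label{eq:general}
\E[\mb h\mb h^\dag]=\E[\mb g\mb g^\dag]=\mb I_{mn},\qquad \E[\mb h\mb g^\dag]=\mb T,\qquad\|\mb T\|<1 .
\end{equation}
The cross-correlation is of \emph{Kronecker form} if $\mb T=\rho\,\mb B\otimes\mb A$, that is,
\begin{equation}\label{eq:kron}
\E[h_{ij}g_{pq}^\star]=\rho A_{ip}B_{jq},\qquad\|\mb A\|=\|\mb B\|=1,\quad 0<|\rho|<1 .
\end{equation}
Let $\mb a\in[0,1]^m$ and $\mb b\in[0,1]^n$ be the eigenvalues of $\mb A\mb A^\dag$ and $\mb B\mb B^\dag$. The model of \cite{WA} has $\mb A=\mb I_m$ and $\mb B=\mb I_n$.

Let $s_k$ and $r_l$ be the unordered singular values of $\mb H$ and $\mb G$. We work with $x_k=s_k^2$ and $y_l=r_l^2$, and seek their joint PDF $p(\mb x,\mb y)$. The joint PDF of the singular values themselves is $p(\mb s^2,\mb r^2)\prod_k4s_kr_k$.

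Put $\nu=n-m$. The Laguerre functions
\[
\psi_k(x)=\sqrt{\frac{k!}{(k+\nu)!}}\;x^{\nu/2}e^{-x/2}L_k^\nu(x),\qquad k\ge0,
\]
form an orthonormal basis of $L^2(0,\infty)$ and satisfy $|\psi_k|\le1$ \cite{Koo}. For a partition with at most $m$ parts, define
\[
\Psi_\lambda(\mb x)=\frac{\det|\psi_{\lambda_k+m-k}(x_l)|}{\sqrt{m!}},\qquad
\cL_\lambda=\frac{\Psi_\lambda}{\Psi_\emptyset},\qquad p_0=\Psi_\emptyset^2 .
\]
Here $p_0$ is the classical marginal PDF of $\mb x$, and also of $\mb y$. The $\Psi_\lambda$ are an orthonormal basis of the antisymmetric square integrable functions. Hence the multivariate Laguerre polynomials $\cL_\lambda$ (see \cite{BF}) are an orthonormal basis of the symmetric functions in $L^2(p_0)$. The top-degree part of $\cL_\lambda$ is a positive multiple of $(-1)^{|\lambda|}S_\lambda$. All sums over partitions below run over those with at most $m$ parts.

\section{Joint PDF of the Singular Values}\label{sec:joint}
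We begin with an orthogonal expansion, in the manner of Lancaster \cite{Lan}, which needs no structure on $\mb T$. The Cauchy decomposition reads
\[
\mathrm{Sym}^k(\mathbb C^n\otimes\mathbb C^m)=\bigoplus_{|\lambda|=k}V_\lambda^n\otimes V_\lambda^m,
\]
where $V^d_\lambda$ is the irreducible representation of $GL(d)$ with character $S_\lambda$. Let $P_\lambda$ be the orthogonal projection onto the summand $\lambda$. Its rank is $d_\lambda=S_\lambda(1^m)S_\lambda(1^n)$.

\begin{lemma}\label{lem:general}
Under (\ref{eq:general}),
\begin{equation}\label{eq:lanc}
p(\mb x,\mb y)=p_0(\mb x)p_0(\mb y)\sum_{k\ge0}\ \sum_{|\lambda|=|\mu|=k}c_{\lambda\mu}\,\cL_\lambda(\mb x)\cL_\mu(\mb y),
\end{equation}
where the series converges absolutely and
\begin{equation}\label{eq:coef}
c_{\lambda\mu}=\frac{\tr\big[P_\lambda\mb T^{\otimes k}P_\mu(\mb T^\dag)^{\otimes k}\big]}{\sqrt{d_\lambda d_\mu}}\in\big[0,\|\mb T\|^{2k}\big].
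\end{equation}
\end{lemma}
\begin{proof}
A singular value decomposition of $\mb T$ splits $(\mb h,\mb g)$ into independent scalar pairs with correlations less than one. So the density of $(\mb H,\mb G)$ relative to the product of its marginals is square integrable. The same holds for its conditional expectation given $(\mb x,\mb y)$, which is $p/(p_0p_0)$. It therefore suffices to compute $\E[\cL_\lambda(\mb x)\cL_\mu(\mb y)]$.

Let $|\lambda|=k$. The average over $\mathcal U(m)\times\mathcal U(n)$ of a polynomial of degree less than $2k$ in the $h_{ij},h_{ij}^\star$ is a symmetric polynomial of degree less than $k$ in $\mb x$. Thus $\cL_\lambda(\mb x)$ is orthogonal to all polynomials of degree less than $2k$, so it is the Wick ordering of its top-degree part. By (\ref{eq:SW}), that part is a positive multiple of $(-1)^kQ_\lambda(\mb h)$, where
\[
Q_\lambda(\mb h)=(\mb h^{\otimes k})^\dag P_\lambda\mb h^{\otimes k}=\tr\big[\Pi_\lambda(\mb H\mb H^\dag)^{\otimes k}\big].
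\]
The expectation of a product of two Wick monomials is the sum over the pairings that match each factor of the first with a factor of the second \cite[Chapter 3]{Jan}. It vanishes if the degrees differ. For $|\mu|=k$, circularity leaves $k!^2$ pairings, which contribute equally:
\[
\E\big[{:}Q_\lambda(\mb h){:}\ {:}Q_\mu(\mb g){:}\big]=k!^2\tr\big[P_\lambda\mb T^{\otimes k}P_\mu(\mb T^\dag)^{\otimes k}\big].
\]
The same identity with $\mb g=\mb h$ shows that $\cL_\lambda(\mb x)=(-1)^k\,{:}Q_\lambda(\mb h){:}/(k!\sqrt{d_\lambda})$. This proves the formula for $c_{\lambda\mu}$. The trace is the squared Frobenius norm of $P_\lambda\mb T^{\otimes k}P_\mu$, so it lies between $0$ and $\|\mb T\|^{2k}\min(d_\lambda,d_\mu)$. Absolute convergence follows because $|\Psi_\lambda|\le\sqrt{m!}$.
\end{proof}

To sum the series we use a formula of Gorin and Panova. We include its short derivation in order to fix contours and signs.

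\begin{proposition}[{\rm cf.\ \cite[Theorems 3.7 and 3.8]{GP}}]\label{pro:GP}
Let $\mb u=(u_1,\dots,u_J,1^{d-J})$, where $J<d$ and $u_1,\dots,u_J\in(0,1)$ are distinct. On the lines $\Re z_j=d+1$, oriented upwards, define
\[
d\Lambda_{\mb u}(\mb z)=\frac{\triangle(z_1,\dots,z_J)}{\triangle(u_1,\dots,u_J)}
\prod_{j=1}^J\frac{(d-j)!\;u_j^{d-z_j}}{(1-u_j)^{d-J}(z_j-1)\cdots(z_j-d)}\,\frac{dz_j}{2\pi\jmath}.
\]
This is a finite complex measure, and $\phi_\lambda(\mb u)=\int\prod_j\gamma_\lambda(z_j)\,d\Lambda_{\mb u}(\mb z)$. For $J=0$ there is no integration.
\end{proposition}
\begin{proof}
The density is $O(\prod_j|z_j|^{-2})$. Put $\zeta_i=i-\lambda_i$, so that $\gamma_\lambda(z)/\prod_{i\le d}(z-i)=1/\prod_{i\le d}(z-\zeta_i)$. Closing the contours to the left gives
\begin{equation}\label{eq:res}
\int\triangle(\mb z)\prod_j\frac{u_j^{d-z_j}}{\prod_i(z_j-\zeta_i)}\frac{dz_j}{2\pi\jmath}
=\sum_{|I|=J}(-1)^{\sum_{i\in I}(d-i)}\det\big|u_j^{d-\zeta_i}\big|_{i\in I}\,\frac{\triangle(\zeta_{I^c})}{\triangle(\zeta)} .
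\end{equation}
Now expand the numerator of $S_\lambda(\mb u)=\det|u_j^{d-\zeta_i}|/\prod_{i<j}(u_i-u_j)$ along the first $J$ variables, and let the others tend to one. Since $S_\lambda(1^d)=\triangle(\zeta)/\prod_{i<d}i!$, the right side of (\ref{eq:res}) equals $\phi_\lambda(\mb u)\triangle(u_1,\dots,u_J)\prod_j(1-u_j)^{d-J}/(d-j)!$.
\end{proof}

For $0<t<1$, the weight function of \cite{WA} is
\[
w_t(x,y)=\frac{(xy/t)^{\nu/2}}{1-t}\,e^{-\frac{x+y}{1-t}}I_\nu\!\left(\frac{2\sqrt{txy}}{1-t}\right)
=(xy)^{\nu/2}e^{-\frac{x+y}2}\sum_{k\ge0}t^k\psi_k(x)\psi_k(y),
\]
where the second equality is the Hille--Hardy formula. For $\mb z=(z_1,\dots,z_J)$ with $\Re z_j>m$, define
\begin{equation}\label{eq:f}
w_{t,\mb z}=\int_{[0,1]^J}w_{tu_1\cdots u_J}\prod_ju_j^{z_j-m-1}du_j,\qquad
f(k)=\frac{t^k}{\prod_j(z_j-m+k)} .
\end{equation}
Then $w_{t,\mb z}$ has the same series as $w_t$, with $f(k)$ in place of $t^k$. Finally, put
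\begin{equation}\label{eq:q}
q_{t,\mb z}(\mb x,\mb y)=\frac{\triangle(\mb x)\triangle(\mb y)\det|w_{t,\mb z}(x_k,y_l)|}{m!^2\prod_{k=0}^{m-1}k!\,(k+\nu)!\,f(k)} .
\end{equation}
For $J=0$ we write $q_t$. This is the PDF of Wang and Abdi with $|\rho|^2=t$.

\begin{theorem}\label{th:exact}
Under (\ref{eq:kron}), the joint PDF is
\begin{equation}\label{eq:series}
p(\mb x,\mb y)=p_0(\mb x)p_0(\mb y)\sum_\lambda|\rho|^{2|\lambda|}\phi_\lambda(\mb a)\phi_\lambda(\mb b)\,\cL_\lambda(\mb x)\cL_\lambda(\mb y).
\end{equation}
If, in each of $\mb a$ and $\mb b$, the entries different from one are positive and distinct, then
\begin{equation}\label{eq:contour}
p(\mb x,\mb y)=\iint q_{|\rho|^2,(\mb z',\mb z'')}(\mb x,\mb y)\,d\Lambda_{\mb a}(\mb z')\,d\Lambda_{\mb b}(\mb z'').
\end{equation}
For all other $\mb a,\mb b$, the PDF is a limit of (\ref{eq:contour}).
\end{theorem}
\begin{proof}
The operator $\mb T^{\otimes k}$ preserves $V^n_\lambda\otimes V^m_\lambda$. It acts there as $\rho^k$ times the tensor product of the operators representing $\mb B$ and $\mb A$. Hence $c_{\lambda\mu}=\delta_{\lambda\mu}|\rho|^{2k}S_\lambda(\mb a)S_\lambda(\mb b)/d_\lambda$, which proves (\ref{eq:series}). This step needs only $\|\mb A\|,\|\mb B\|\le1$.

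The Cauchy--Binet formula gives
\[
\det\Big|\sum_if(i)\psi_i(x_k)\psi_i(y_l)\Big|=m!\sum_\lambda\Psi_\lambda(\mb x)\Psi_\lambda(\mb y)\prod_{i=1}^mf(\lambda_i+m-i).
\]
Also $\Psi_\emptyset(\mb x)=\pm\triangle(\mb x)\prod_lx_l^{\nu/2}e^{-x_l/2}\big/\big(m!\prod_{k<m}k!(k+\nu)!\big)^{1/2}$. Therefore
\begin{equation}\label{eq:qseries}
q_{t,\mb z}(\mb x,\mb y)=p_0(\mb x)p_0(\mb y)\sum_\lambda t^{|\lambda|}\prod_j\gamma_\lambda(z_j)\;\cL_\lambda(\mb x)\cL_\lambda(\mb y).
\end{equation}
Since $|\gamma_\lambda|\le1$ and the measures are finite, we may integrate term by term. Proposition \ref{pro:GP} then gives (\ref{eq:contour}). The last assertion holds because (\ref{eq:series}) is continuous in $\mb a$ and $\mb b$.
\end{proof}

There is one integration in (\ref{eq:contour}) for each non-unit singular value of $\mb A$ or $\mb B$. When there are none, we recover \cite[Theorem 3.3 and Corollary 3.4]{WA}.

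\section{Joint Marginal PDF}\label{sec:marg}
For $0\le k<m\le l$, let $[k,l]$ be the hook $(l-m+1,1^{m-1-k})$, of size $l-k$. The determinant $\Psi_{[k,l]}$ arises from $\Psi_\emptyset$, up to sign, by replacing $\psi_k$ with $\psi_l$.

\begin{theorem}\label{th:marg}
Assume (\ref{eq:kron}), and choose $x$ from $\{x_k\}$ and $y$ from $\{y_l\}$ uniformly and independently. With $p_1=m^{-1}\sum_{k<m}\psi_k^2$, their joint PDF is
\[
p_1(x)p_1(y)+\frac1{m^2}\sum_{k<m\le l}|\rho|^{2(l-k)}\phi_{[k,l]}(\mb a)\phi_{[k,l]}(\mb b)\,\psi_k(x)\psi_l(x)\psi_k(y)\psi_l(y).
\]
\end{theorem}
\begin{proof}
Expand both determinants in $\int\Psi_\emptyset\Psi_\lambda\,dx_2\cdots dx_m$. By orthonormality the integral is $p_1(x_1)$ for $\lambda=\emptyset$, is $\pm\psi_k(x_1)\psi_l(x_1)/m$ for $\lambda=[k,l]$, and is zero otherwise. Now integrate (\ref{eq:series}) term by term. Each sign occurs twice.
\end{proof}

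Two special cases are worth noting.
\begin{itemize}
\item For unitary $\mb A$ and $\mb B$, the Hille--Hardy formula sums the series over $l$ and gives \cite[Theorem 4.2]{WA}.
\item For $m=1$ and diagonal $\mb B$, we get the joint PDF of the output powers of two maximal ratio combiners whose branches have unequal correlation coefficients $\rho B_{jj}$.
\end{itemize}

\section{Reduction to a Single Determinant}\label{sec:det}
We now replace the integral (\ref{eq:contour}) by one function $q_{t,\mb z}$ with real parameters. For $\mb u\in[0,1]^d$, put $\epsilon_j=1-u_j$ and
\begin{equation}\label{eq:param}
t(\mb u)=1-\bar\epsilon^{\,2},\qquad z_j(\mb u)=\frac{d+\epsilon_j+\epsilon_{j+1}+\dots+\epsilon_d}{\epsilon_j}\ge d+1 .
\end{equation}
Indices with $\epsilon_j=0$ are omitted from $\mb z(\mb u)$, or equivalently $\gamma_\lambda(\infty)=1$.

We need three properties of $\phi_\lambda$. The first is a form of the known rule for multiplication by a truncated unitary matrix \cite{KKS,KK}. Below, $\partial_i$ is the derivative in the $i$th variable and $\mb E_{ij}$ is a matrix unit.

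\begin{lemma}\label{lem:three}
Let $\lambda$ have size $k\ge1$ and at most $d$ parts, and write $\phi=\phi_\lambda$.

{\rm(a)} Let $z>d$, and let the column vector $\mb v$ have density proportional to $(1-\|\mb v\|^2)^{z-d-1}$ on the unit ball of $\mathbb C^d$. Then, for every $d\times d$ matrix $\mb C$,
\[
\E\,\phi\big(\mb C(\mb I-\mb v\mb v^\dag)\mb C^\dag\big)=\gamma_\lambda(z)\,\phi(\mb C\mb C^\dag).
\]

{\rm(b)} Let $\mb u\in[0,\infty)^d$, fix $j$, and let $\mb Y=\sum_{i\ne j}(\theta_i\mb E_{ij}+\theta_i^\star\mb E_{ji})$. Then, with a sum over multi-indices $\kappa=(\kappa_i)_{i\ne j}$,
\[
\phi(\dg(\mb u)+\mb Y)=\phi(\mb u)+\sum_{\kappa\ne0}C_\kappa\prod_i|\theta_i|^{2\kappa_i},\qquad
|C_\kappa|\le\frac{\partial^\kappa\partial_j^{|\kappa|}\phi(\mb u)}{\kappa!^2}.
\]
In particular,
\begin{equation}\label{eq:grad}
|\partial_i\phi(\mb u)-\partial_j\phi(\mb u)|\le|u_i-u_j|\,\partial_i\partial_j\phi(\mb u).
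\end{equation}

{\rm(c)} If $d\ge2$ and $0\ne\epsilon\in[0,1]^d$, then $\phi(1-\epsilon)\le1/(k\bar\epsilon)$.
\end{lemma}
\begin{proof}
(a) The law of $\mb v$ is unitarily invariant. By Schur's lemma, the mean of the operator representing $\mb I-\mb v\mb v^\dag$ is the scalar $\E\,\phi(u,1^{d-1})$, where $u=1-\|\mb v\|^2$ has density proportional to $u^{z-d-1}(1-u)^{d-1}$. The case $J=1$ of (\ref{eq:res}) gives
\[
(1-u)^{d-1}\phi(u,1^{d-1})=(d-1)!\sum_i\frac{u^{d-\zeta_i}}{\prod_{l\ne i}(\zeta_i-\zeta_l)},
\]
which is trivially true for $d=1$ as well. Its integral against $u^{z-d-1}$ is $(d-1)!/\prod_i(z-\zeta_i)$. Dividing by the value for $\lambda=\emptyset$ gives $\gamma_\lambda(z)$.

(b) Expand (\ref{eq:SW}). Invariance under conjugation by diagonal unitary matrices leaves only monomials in the $|\theta_i|^2$. Put $R=|\kappa|$. Since $\Pi_\lambda$ commutes with permutations of the tensor factors,
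\[
C_\kappa=\frac{k!}{\kappa!^2(k-2R)!\,\tr\Pi_\lambda}\tr\Big[\Pi_\lambda\Big(\bigotimes_i(\mb E_{ij}\otimes\mb E_{ji})^{\otimes\kappa_i}\otimes\dg(\mb u)^{\otimes(k-2R)}\Big)\Big]
\]
for $2R\le k$, and $C_\kappa=0$ otherwise. Now $\mb E_{ij}\otimes\mb E_{ji}$ is $\mb E_{ii}\otimes\mb E_{jj}$ times the swap of the two factors. So the tensor product equals $Z\Sigma$, where $\Sigma$ permutes the factors and $Z\ge0$ is the same product formed with $\mb E_{ii}\otimes\mb E_{jj}$. As $\Sigma$ is unitary and commutes with $\Pi_\lambda$,
\[
|\tr(\Pi_\lambda Z\Sigma)|=|\tr(\Pi_\lambda Z\Pi_\lambda\Sigma)|\le\tr(\Pi_\lambda Z).
\]
Differentiation of (\ref{eq:SW}) shows that $\partial^\kappa\partial_j^R\phi(\mb u)=\frac{k!}{(k-2R)!}\tr(\Pi_\lambda Z)/\tr\Pi_\lambda$. This proves the bound.

Suppose that $u_i\ne u_j$ and only $\theta_i$ is nonzero. The eigenvalues $u_i,u_j$ then move by $\pm|\theta_i|^2/(u_i-u_j)+O(|\theta_i|^4)$. So the coefficient of $|\theta_i|^2$ is $(\partial_i\phi-\partial_j\phi)/(u_i-u_j)$, and (\ref{eq:grad}) follows. For $u_i=u_j$ it holds by symmetry.

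(c) Let $\mb X=\mb U\dg(1-\epsilon)\mb U^\dag$ with $\mb U$ Haar distributed. Averaging the highest weight matrix coefficient gives $\phi(1-\epsilon)=\E\prod_iM_i^{\lambda_i-\lambda_{i+1}}$, where $M_i$ is the $i$th leading principal minor of $\mb X$. By the inequalities of Hadamard, H\"older and Jensen,
\[
\phi(1-\epsilon)\le\E\prod_iX_{ii}^{\lambda_i}\le\E X_{11}^k\le\E\,e^{-k\sum_i\epsilon_i|U_{1i}|^2}\le\E\,e^{-kd\bar\epsilon|U_{11}|^2}.
\]
The density of $|U_{11}|^2$ is at most $d-1$, which proves (c).
\end{proof}

\begin{proposition}[{\rm Uniform product approximation}]\label{pro:schur}
For every $d\ge1$, every $\mb a\in[0,1]^d$, and every partition $\lambda$ with at most $d$ parts,
\[
\Big|\phi_\lambda(\mb a)-t(\mb a)^{|\lambda|}\prod_j\gamma_\lambda(z_j(\mb a))\Big|\le\frac{18}d .
\]
\end{proposition}
\begin{proof}
Write $\phi=\phi_\lambda$, $k=|\lambda|$, $\epsilon=1-\mb a$ and $z_j=z_j(\mb a)$. We may assume $d\ge2$, $k\ge1$ and $\bar\epsilon>0$. Put
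\[
\eta_j=\frac{\epsilon_j}{1+\bar\epsilon},\qquad\mb u^{(j)}=(1-\eta_1,\dots,1-\eta_j,1^{d-j}).
\]
It is enough to prove the two bounds
\begin{equation}\label{eq:two}
\Big|\phi(\mb u^{(d)})-\prod_j\gamma_\lambda(z_j)\Big|\le\frac{12}d,\qquad
\big|\phi(\mb a)-t(\mb a)^k\phi(\mb u^{(d)})\big|\le\frac{16}{3d}.
\end{equation}

{\it Step 1: replacing one variable.} As in Lindeberg's method, we change one variable at a time. Since $0\le\gamma_\lambda(z_j)\le1$, the first difference in (\ref{eq:two}) is at most $\sum_je_j$, where
\[
e_j=\big|\gamma_\lambda(z_j)\phi(\mb u^{(j-1)})-\phi(\mb u^{(j)})\big|.
\]
We shall bound $e_j$ by probabilities of disjoint events. Schur polynomials have nonnegative coefficients, so $\phi(\mb u)=\E\prod_iu_i^{W_i}$ for some random vector $\mb W$ of nonnegative integers. Given $\mb W$, let $N_i$ be independent binomial variables with parameters $(W_i,\eta_i)$, and put $N_{<j}=N_1+\dots+N_{j-1}$.

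Fix $j$ with $\epsilon_j>0$, since otherwise $e_j=0$. Write $\mb u=\mb u^{(j-1)}$ and $\sigma=\sum_iu_i$. Then
\[
\sigma=\frac{d+\epsilon_j+\dots+\epsilon_d}{1+\bar\epsilon}\ge\frac d2,\qquad z_j=\frac\sigma{\eta_j}.
\]
Take $\mb v$ as in Lemma \ref{lem:three}(a), with $z=z_j$, independent of $\mb W$. Put $\tilde{\mb v}=\dg(\mb u)^{1/2}\mb v$, $\xi_i=|\tilde v_i|^2$ and $\xi=\sum_i\xi_i\le1$. The vector $(|v_1|^2,\dots,|v_d|^2,1-\|\mb v\|^2)$ is Dirichlet with parameters $(1^d,z_j-d)$. Hence
\begin{equation}\label{eq:mom}
\E\xi=\eta_j,\qquad\E\xi^2=\frac{\sigma^2+\sum_iu_i^2}{z_j(z_j+1)}\le\eta_j^2\Big(1+\frac1\sigma\Big).
\end{equation}

Let $\mb M$ be the $d\times d$ matrix whose $i$th column is $\sqrt{\eta_i}$ times the $i$th unit vector for $i<j$, is $\tilde{\mb v}$ for $i=j$, and is zero for $i>j$. Then $\dg(\mb u)-\tilde{\mb v}\tilde{\mb v}^\dag=\mb I-\mb M\mb M^\dag$, which has the same eigenvalues as $\mb I-\mb M^\dag\mb M$. By Lemma \ref{lem:three}(a),
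\begin{equation}\label{eq:arrow}
\gamma_\lambda(z_j)\phi(\mb u)=\E\,\phi(\dg(\mb u')+\mb Y).
\end{equation}
Here $\mb u'$ is $\mb u$ with its $j$th entry replaced by $1-\xi$. The matrix $\mb Y$ is as in Lemma \ref{lem:three}(b), with $|\theta_i|^2=\eta_i\xi_i$ for $i<j$ and $\theta_i=0$ for $i>j$.

{\it Step 2: the diagonal term.} Condition on $\mb W$ and let $\chi(s)=(1-s)^{W_j}$. Write
\[
\chi(s)=\chi(\eta_j)+\chi'(\eta_j)(s-\eta_j)+\chi_2(s)(s-\eta_j)^2 .
\]
On $[0,1]$ the function $\chi''$ is nonnegative and nonincreasing, hence so is $\chi_2$. Setting $s=0$ gives $\chi_2(0)\eta_j^2=\Prob(N_j\ge2\mid\mb W)$. By (\ref{eq:mom}), the conditional mean of $\chi(\xi)-\chi(\eta_j)$ lies between $0$ and $\Prob(N_j\ge2\mid\mb W)/\sigma$. Multiply by $\prod_{i<j}(1-\eta_i)^{W_i}$ and average over $\mb W$ to get
\begin{equation}\label{eq:diagterm}
0\le\E\,\phi(\mb u')-\phi(\mb u^{(j)})\le\sigma^{-1}\Prob(N_{<j}=0,\ N_j\ge2).
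\end{equation}

{\it Step 3: the other terms.} Let $\kappa=(\kappa_i)_{i<j}$ and $R=|\kappa|\ge1$. By Lemma \ref{lem:three}(b), the term $\kappa$ contributes to (\ref{eq:arrow}), in absolute value, at most
\[
\E\big[\Prob(N_i=\kappa_i\text{ for all }i<j\mid\mb W)\,\Theta_\kappa\big],\qquad
\Theta_\kappa=\frac{R!}{\kappa!}\,\E_{\mb v}\Big[\binom{W_j}R(1-\xi)^{W_j-R}\prod_i\xi_i^{\kappa_i}\Big].
\]
Binomial probabilities are at most one, so $\Theta_\kappa\le(R!/\kappa!)\,\E\prod_i(\xi_i/\xi)^{\kappa_i}$. The vector $(\xi_i/\xi)$ has the law of $(u_iZ_i/\sum_lu_lZ_l)$ with independent standard exponential $Z_l$. Set $\kappa_i=0$ for $i\ge j$, and use $c^{-R}=\int_0^\infty s^{R-1}e^{-sc}ds/(R-1)!$. This gives
\[
\Theta_\kappa\le R\int_0^\infty s^{R-1}\prod_{i=1}^d\frac{u_i^{\kappa_i}}{(1+su_i)^{\kappa_i+1}}\,ds
\le R\int_0^\infty\frac{s^{R-1}\,ds}{(1+s)^{R+\sigma}}
=\frac{R!}{\sigma(\sigma+1)\cdots(\sigma+R-1)},
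\]
where we used $u/(1+su)\le1/(1+s)$ and $1+su\ge(1+s)^u$ for $u\in[0,1]$.

Since $\sigma\ge1$, the last bound is nonincreasing in $R$. All terms with $R\ge2$ together therefore contribute at most $2/\sigma^2$. For $R=1$ we also have $\Theta_\kappa\le W_j/z_j=W_j\eta_j/\sigma$, so
\[
\Theta_\kappa\le\sigma^{-1}\min(1,W_j\eta_j)\le2\sigma^{-1}\Prob(N_j\ge1\mid\mb W).
\]
Together with (\ref{eq:diagterm}), these estimates yield
\[
e_j\le\frac2d\,\Prob(N_{<j}=0,\ N_j\ge2)+\frac4d\,\Prob(N_{<j}=1,\ N_j\ge1)+\frac8{d^2}.
\]
On either event, $j$ is the first index with $N_1+\dots+N_j\ge2$. So all these events are disjoint, and $\sum_je_j\le4/d+8/d$. This is the first bound in (\ref{eq:two}).

{\it Step 4: restoring the mean.} For $0\le s\le\bar\epsilon$, put $\epsilon_j(s)=(1-s)\epsilon_j+s\bar\epsilon$ and $\mb a(s)=1-\epsilon(s)$. Then $\mb a(0)=\mb a$ and $\mb a(\bar\epsilon)=t(\mb a)\mb u^{(d)}$. The average of $\epsilon(s)$ is always $\bar\epsilon$, and
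\[
\frac{d}{ds}\phi(\mb a(s))=\frac1d\sum_{i,j:\ \epsilon_j>\epsilon_i}(\epsilon_j-\epsilon_i)(\partial_j\phi-\partial_i\phi)(\mb a(s)).
\]
For each pair in the sum, $0\le a_i(s)-a_j(s)\le a_i(s)$. Also $\epsilon_j-\epsilon_i\le\frac43\epsilon_j(s)$, because $\epsilon_j(s)\ge(1-\bar\epsilon(1-\bar\epsilon))\epsilon_j$. By (\ref{eq:grad}) and Euler's identity,
\[
\Big|\frac d{ds}\phi(\mb a(s))\Big|\le\frac4{3d}\sum_{i,j}a_i(s)\epsilon_j(s)\,\partial_i\partial_j\phi(\mb a(s))
=\frac{4(k-1)}{3d}\sum_j\epsilon_j(s)\,\partial_j\phi(\mb a(s)).
\]
The Taylor coefficients of $\phi$ at $\mb a(s)$ are nonnegative. So the last sum is at most $2\phi(1-\epsilon(s)/2)$, which is at most $4/(k\bar\epsilon)$ by Lemma \ref{lem:three}(c). Integration over $[0,\bar\epsilon]$ gives the second bound in (\ref{eq:two}).
\end{proof}

We call a PDF \emph{determinantal} if it is proportional to $\triangle(\mb x)\triangle(\mb y)\det|w(x_k,y_l)|$ for a real function $w$ whose absolute moments are all finite. We compare such a PDF $q$ with $p$ through
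\[
\delta(p,q)=\sup\Big|\iint\Phi_1(\mb x)\Phi_2(\mb y)\,(p-q)\,d\mb x\,d\mb y\Big|,
\]
where the supremum is over symmetric polynomials $\Phi_1,\Phi_2$ of norm at most one in $L^2(p_0)$. This distance controls product events. We make no claim about total variation.

\begin{theorem}\label{th:det}
Assume (\ref{eq:kron}), and let $q_*=q_{t,\mb z}$ with $t=|\rho|^2t(\mb a)t(\mb b)$ and $\mb z=(\mb z(\mb a),\mb z(\mb b))$. Then $q_*$ is a determinantal PDF with both marginals equal to $p_0$, and
\[
\delta(p,q_*)\le\frac{18}m+\frac{18}n .
\]
Moreover, for all symmetric Borel sets $E,E'\subset(0,\infty)^m$,
\begin{equation}\label{eq:events}
\Big|\Prob(\mb x\in E,\ \mb y\in E')-\int_{E\times E'}q_*\Big|\le\Big(\frac{18}m+\frac{18}n\Big)\sqrt{\Prob(\mb x\in E)\,\Prob(\mb y\in E')} .
\end{equation}
The term $18/m$ may be dropped if $\mb A$ is unitary, and $18/n$ if $\mb B$ is unitary.
\end{theorem}
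\begin{proof}
All $z_j$ exceed $m$. Take independent vectors $\mb v_j\in\mathbb C^m$ as in Lemma \ref{lem:three}(a) with parameters $z_j$, and let $\mb C=\prod_j(\mb I-\mb v_j\mb v_j^\dag)^{1/2}$. Then $\E\,\phi_\lambda(\mb C\mb C^\dag)=\prod_j\gamma_\lambda(z_j)$. By (\ref{eq:series}) and (\ref{eq:qseries}), $q_*$ is the average of the joint PDFs belonging to $\mb T=\sqrt t\,\mb I_n\otimes\mb C$. So it is a PDF with marginals $p_0$.

By Proposition \ref{pro:schur}, corresponding coefficients in (\ref{eq:series}) and (\ref{eq:qseries}) differ by at most $18/m+18/n$, since all factors lie in $[0,1]$. A unitary $\mb A$ or $\mb B$ contributes no error. Expand any symmetric $\Phi_1,\Phi_2\in L^2(p_0)$ in the basis $\cL_\lambda$ and apply the Cauchy--Schwarz inequality. This gives both bounds.
\end{proof}

The next theorem shows that the order $1/m$ is optimal, and that an assumption on $\mb T$ is needed.

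\begin{theorem}\label{th:sharp}
{\rm(a)} Assume (\ref{eq:kron}) with $n\ge m\ge2$, $\mb a=(\frac12,1^{m-1})$ and $\mb B=\mb I_n$. Then every determinantal PDF $q$ satisfies $\delta(p,q)\ge|\rho|^{4m+2}/(768\,m)$.

{\rm(b)} For all sufficiently large $m$, all $n\ge m$ and $0<\rho<1$, there is a $\mb T$ in (\ref{eq:general}) with $\|\mb T\|=\rho$ such that every determinantal PDF $q$ satisfies $\delta(p,q)\ge\rho^8/100$.
\end{theorem}
\begin{proof}
Let $q$ have weight $w$. Let $M_{ij}$ be the integral of $w$ against the orthonormal Laguerre polynomials of degree $i$ in $x$ and degree $j$ in $y$. Apply Andr\'eief's identity twice. It shows that $\E_q[\cL_\lambda(\mb x)\cL_\mu(\mb y)]$ is a fixed constant times the minor of $M$ with rows $\lambda_i+m-i$ and columns $\mu_i+m-i$.

Let $\Gamma_{kl}$ be the covariance of $\cL_{[k,l]}(\mb x)$ and $\cL_{[k,l]}(\mb y)$ under $q$. Write $M_I$ for principal submatrices, and put $I=\{0,\dots,m-1\}$. The Desnanot--Jacobi identity gives
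\[
\Gamma_{kl}=\det M_{I\setminus\{k\}}\,\det M_{I\cup\{l\}}\big/(\det M_I)^2 .
\]
Hence $\Gamma_{kl}\Gamma_{k'l'}=\Gamma_{kl'}\Gamma_{k'l}$. Write $c_\lambda=c_{\lambda\lambda}\in[0,1]$ and $\delta=\delta(p,q)$. We may assume $\delta\le1$. Then $|\Gamma_{kl}-c_{[k,l]}|\le\delta+\delta^2\le2\delta$, and so
\begin{equation}\label{eq:obst}
16\,\delta\ge\big|c_{[k,l]}c_{[k',l']}-c_{[k,l']}c_{[k',l]}\big| .
\end{equation}

(a) Take $k,k'\in\{0,m-1\}$ and $l,l'\in\{m,2m\}$. The four hooks are $(1)$, $(m+1)$, $(1^m)$ and $(m+1,1^{m-1})$. As in the proof of Lemma \ref{lem:three}(c), $\phi_{(j)}(\mb a)=\E Y^j$, where $Y=1-\xi/2$ and $\xi$ has density $(m-1)(1-\xi)^{m-2}$. Adding a column of length $m$ multiplies $\phi_\lambda(\mb a)$ by $\prod_ia_i=\frac12$. The right side of (\ref{eq:obst}) is therefore $\frac12|\rho|^{4m+2}\operatorname{Cov}(Y^m,Y)$. Integration by parts gives
\[
\operatorname{Cov}(Y^m,Y)=\tfrac14\E\big[\xi(1-\xi)Y^{m-1}\big]\ge\tfrac14\E\big[\xi(1-\xi)^m\big]=\frac{m-1}{8m(2m-1)}\ge\frac1{24m}.
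\]

(b) Let $\mb T=\rho\mb U$ with $\mb U$ Haar distributed on $\mathcal U(mn)$. Since $\mathrm{Sym}^k(\mathbb C^{mn})$ is irreducible, (\ref{eq:coef}) gives $\E c_\lambda=\rho^{2k}d_\lambda/\binom{mn+k-1}k$. Thus $\rho^{-6}\E c_{(2,1)}\to\frac23$ and $\rho^{-4}\E c_{(1,1)}\to\frac12$ as $m\to\infty$, uniformly in $n\ge m$. We always have $c_{(1)}=\rho^2$ and $c_{(2)}\le\rho^4$. So some $\mb U$ satisfies $c_{(1)}c_{(2,1)}-c_{(2)}c_{(1,1)}\ge(\frac16-o(1))\rho^8$, and (\ref{eq:obst}) applies.
\end{proof}

\section{Joint Limit Laws of the Smallest Singular Values}\label{sec:hard}
Fix $\nu$ and let $m\to\infty$, with $\rho,\mb A,\mb B$ in (\ref{eq:kron}) depending arbitrarily on $m$. Consider the pair of point processes $\Xi_m=(\{mx_k\},\{my_l\})$ on $[0,\infty)$. Each component converges to the Bessel process, whose kernel is $\int_0^1\mathcal J_u\,du$, where
\[
\mathcal J_u(X,Y)=J_\nu(2\sqrt{uX})\,J_\nu(2\sqrt{uY}).
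\]
Let $\omega_1^{(m)}\ge\omega_2^{(m)}\ge\cdots$ list all the numbers $1-a_i$ and $1-b_j$, followed by zeros, and put
\[
D_m=m(1-|\rho|^2)+\tr(\mb I_m-\mb A\mb A^\dag)+\tr(\mb I_n-\mb B\mb B^\dag).
\]

\begin{theorem}\label{th:hard}
Assume (\ref{eq:kron}), with $\nu$ fixed and $m\to\infty$.

{\rm(a)} Suppose that $D_m\to D\in(0,\infty)$ and $\omega_j^{(m)}\to\omega_j$ for each $j$. Put $\tau=D-\sum_j\omega_j\ge0$ and
\[
F(u)=e^{-\tau(u-1)}\prod_{j\ge1}\frac1{1+\omega_j(u-1)},\qquad u>0 .
\]
Then $\Xi_m$ converges in law to the two-level determinantal process with kernel
\begin{equation}\label{eq:kernel}
\mathcal K=\begin{bmatrix}\int_0^1\mathcal J_u\,du&-\int_1^\infty F(u)\,\mathcal J_u\,du\\[3pt]
\int_0^1F(u)^{-1}\mathcal J_u\,du&\int_0^1\mathcal J_u\,du\end{bmatrix}.
\end{equation}

{\rm(b)} If $D_m\to0$, then $\Xi_m$ converges to two identical Bessel processes.

{\rm(c)} $\Xi_m$ converges to two independent Bessel processes if and only if $D_m\to\infty$.

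These are all the subsequential limits. Every $\tau\ge0$ and $1\ge\omega_1\ge\omega_2\ge\dots\ge0$ with $0<\tau+\sum_j\omega_j<\infty$ occurs in {\rm(a)}.
\end{theorem}
\begin{proof}
The marginals are tight. It therefore suffices to find the limit of
\[
\E\prod_k\big(1+\varphi_1(mx_k)\big)\prod_l\big(1+\varphi_2(my_l)\big)
\]
for functions $\varphi_1,\varphi_2$ with values in $[-1,0]$ and support in some $[0,R]$. Both products lie in $[0,1]$. Applying (\ref{eq:events}) to their level sets, we may replace $p$ by $q_*$ at a cost of at most $36/m$.

Let $f$ be the function (\ref{eq:f}) belonging to $q_*$. This PDF is proportional to
\[
\det|\psi_{k-1}(x_l)|\;\det\Big|\sum_if(i)\psi_i(x_k)\psi_i(y_l)\Big|\;\det|\psi_{k-1}(y_l)| .
\]
The Eynard--Mehta theorem (\cite{EM}, see also \cite[(2.25)]{ADOS}) says that such a process is determinantal. Both diagonal blocks of its kernel are $\sum_{k<m}\psi_k\otimes\psi_k$. The upper right block is $-\sum_{k\ge m}f(k)\psi_k\otimes\psi_k$, and the lower left block is $\sum_{k<m}f(k)^{-1}\psi_k\otimes\psi_k$. We may divide $f$ by $f(m)$. Put
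\[
F_m(u)=\frac{f(k)}{f(m)}=t^{k-m}\prod_j\Big(1+\frac{k-m}{z_j}\Big)^{-1},\qquad k=\lfloor mu\rfloor .
\]
Then $F_m\le1$ on $(1,\infty)$ and $1/F_m\le1$ on $(0,1)$.

Suppose that $D_m$ is bounded. By (\ref{eq:param}), the numbers $m/z_j$ are the nonzero $\omega_j^{(m)}$, up to order and uniform factors $1+O(1/m)$. Also $-m\log t=m(1-|\rho|^2)+o(1)$ and $\sum_{j>J}(\omega_j^{(m)})^2\le D_m^2/J$. Taking logarithms, we find that $F_m\to F$ pointwise in case (a), and $F_m\to1$ in case (b).

In general, (\ref{eq:param}) gives $1-t+\sum_j1/z_j\ge D_m/(2n)$. Hence
\[
F_m(u)\le\Big(1+\frac{(k-m)D_m}{2n}\Big)^{-1}\quad(u>1),\qquad
\frac1{F_m(u)}\le e^{-(m-k)D_m/(2n)}\quad(u<1).
\]
Both bounds tend to zero if $D_m\to\infty$.

Define $\mathcal H_m:L^2(0,R)\to L^2(0,\infty)$ by the kernel $\psi_{\lfloor mu\rfloor}(X/m)$. It is an isometry by Parseval's identity. Its kernel is bounded by one and tends to $J_\nu(2\sqrt{uX})$, by the Mehler--Heine formula \cite[Theorem 8.1.3]{Sz}. The limit kernel defines the Hankel transform $\mathcal H$, which is also an isometry. Pointwise convergence and equality of norms imply that $\mathcal H_m\to\mathcal H$ strongly. By bounded convergence, $\mathcal S_m=1_{(0,1)}\mathcal H_m$ converges in Hilbert--Schmidt norm.

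The rescaled kernel is $\mathcal K_m=\mathcal S_m^\dag\mathcal M_m\mathcal S_m-\mathcal E_m$, where $\mathcal S_m$ acts on both components and
\[
\mathcal M_m=\begin{bmatrix}1&0\\1/F_m&1\end{bmatrix},\qquad
\mathcal E_m=\begin{bmatrix}0&\mathcal H_m^\dag F_m1_{(1,\infty)}\mathcal H_m\\0&0\end{bmatrix}.
\]
Let $\varphi=\dg(\varphi_1,\varphi_2)$. Since $(\varphi\mathcal E_m)^2=0$, the required expectation under $q_*$ is
\begin{equation}\label{eq:fred}
\det(I+\varphi\mathcal K_m)=\det\big(I+\mathcal M_m\mathcal S_m(\varphi+\varphi\mathcal E_m\varphi)\mathcal S_m^\dag\big).
\end{equation}
In all three cases, $\mathcal M_m\mathcal S_m$ and $\mathcal S_m^\dag$ converge in Hilbert--Schmidt norm, while the middle factor is bounded and converges weakly. Approximating the outer factors by operators of finite rank shows that the product converges in trace norm. So (\ref{eq:fred}) converges.

In case (a), $F(u)=O(1/u)$ as $u\to\infty$, and $\mathcal J_u(X,X)=O((uX)^{-1/2})$. The limit of $\mathcal E_m$ is thus of trace class, with a kernel continuous for $X,Y>0$. We may read (\ref{eq:fred}) backwards in the limit, and we get $\det(I+\varphi\mathcal K)$. This proves (a).

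In case (b), the limit is the same for all sequences with $D_m\to0$. We identify it by taking identity matrices $\mb A,\mb B$ and letting $\rho\to1$ so fast that $m\|\mb H\mb H^\dag-\mb G\mb G^\dag\|\to0$ in probability.

If $D_m\to\infty$, the off-diagonal blocks vanish in the limit, and (\ref{eq:fred}) factors into two Bessel determinants. Otherwise some subsequence falls under (a) or (b). In case (b) the two limit processes are clearly dependent. In case (a) their connected cross-correlation function is
\begin{equation}\label{eq:cross}
\int_1^\infty F(u)\mathcal J_u(X,Y)\,du\;\int_0^1F(u)^{-1}\mathcal J_u(X,Y)\,du,
\end{equation}
which is continuous and is positive for $X=Y>0$. This proves (c).

By a diagonal argument, every subsequence has a further subsequence in one of the three cases. Given $\tau$ and $(\omega_j)$, take $a_j=1-\omega_j$ for $j<m$, $a_m=1$, $\mb B=\mb I_n$ and $|\rho|^2=1-\tau/m-1/m^2$.
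\end{proof}

When all $\omega_j$ vanish, (\ref{eq:kernel}) is the extended Bessel kernel of \cite{TW,ADOS}. A single row with a different coefficient already leads outside that family.

\begin{corollary}
Let $\nu$ be fixed, $\mb a=(\frac12,1^{m-1})$, $\mb B=\mb I_n$ and $|\rho|^2=1-m^{-2}$. Then the scalar-coefficient PDFs $q_t$ satisfy
\[
\liminf_{m\to\infty}\ \inf_{0<t<1}\delta(p,q_t)>0 .
\]
\end{corollary}
\begin{proof}
Otherwise $\delta(p,q_{t_m})\to0$ along a subsequence. As in the proof of Theorem \ref{th:det}, this controls all product events, so both models have the same hard-edge limit. For $p$ we have $F(u)=2/(1+u)$. By \cite[6.541.1]{GR},
\[
\int_0^\infty F(u)\mathcal J_u(X,Y)\,du=4I_\nu(2\sqrt X)K_\nu(2\sqrt Y),\qquad X\le Y .
\]
The Wronskian of $I_\nu$ and $K_\nu$ does not vanish, so this symmetric function is not differentiable across $X=Y$. The integrals over $(0,1)$ are smooth, and hence (\ref{eq:cross}) is not differentiable there either. For $q_{t_m}$, on the other hand, any limit has identical components, or independent components, or $F(u)=e^{-\tau(u-1)}$ with $\tau>0$. In the last case (\ref{eq:cross}) is smooth. None of these limits agrees with that of $p$.
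\end{proof}

\section{Application to Wireless MIMO Channels}\label{sec:mimo}
Let $\mb H$ and $\mb G$ be a Rayleigh channel at two instants. Diagonal $\mb A$ and $\mb B$ allow the temporal correlation to depend on the antenna, as it does when users move at different speeds. A randomly chosen eigen-channel has variance $mn$, and $\operatorname{Cov}(\tr\mb H\mb H^\dag,\tr\mb G\mb G^\dag)=\tr\mb T\mb T^\dag$. The correlation coefficient of $x$ and $y$ in Theorem \ref{th:marg} is therefore $|\rho|^2\bar a\bar b/m^2$. For $m=n=2$ and identity matrices this is the value $|\rho|^2/4$ found in \cite{WA}.

Joint outage probabilities depend on more than $\bar a$ and $\bar b$. For intervals $E,E'\subset(0,\infty)$, two applications of Andr\'eief's identity give
\begin{equation}\label{eq:outage}
\int_{E^m\times E'^m}q_{t,\mb z}=\det\Big|\sum_{j\ge0}\frac{f(j)}{f(l)}\int_E\psi_k\psi_j\int_{E'}\psi_j\psi_l\Big|_{k,l=0}^{m-1}.
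\end{equation}
Intervals starting at $0$ give the joint distribution of the two strongest eigen-channels, and intervals ending at $\infty$ give that of the two weakest. The scalar case was treated in \cite{LM}. Under the hypothesis of (\ref{eq:contour}), the exact probability is the integral of (\ref{eq:outage}), with $t=|\rho|^2$, against $\Lambda_{\mb a}\otimes\Lambda_{\mb b}$. For every Kronecker cross-correlation, one evaluation of (\ref{eq:outage}) at the parameters of Theorem \ref{th:det} gives it with the error bound (\ref{eq:events}).

\section{Conclusion}
The joint singular value PDF of Wang and Abdi extends to every Kronecker cross-correlation of norm less than one. Its determinantal form is lost in general, but it holds on product events up to a uniform error of the optimal order $1/m$, once the Bessel weight is replaced by the mixture (\ref{eq:f}). For fixed $n-m$, this determines all joint hard-edge limits, and the smallest singular values of the two matrices become independent exactly when $D_m\to\infty$. For a general $\mb T$ the series (\ref{eq:lanc}) remains valid, but by Theorem \ref{th:sharp}(b) the uniform determinantal approximation does not extend to that setting.

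\end{document}
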